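\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assump}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Tc}{\mathcal{T}}
\title{The Price of Coupling in Two-Sided Polyak--\L ojasiewicz Min-Max Problems: When Two-Time-Scale Gradient Descent-Ascent Is Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Doan proved that two-time-scale gradient descent-ascent dynamics converge exponentially under the two-sided Polyak--\L ojasiewicz (P\L) condition, at a rate that involves only the P\L\ constants $\mu_x,\mu_y$ and the coupling constant $L_{xy}$. That rate is measured in continuous time. We determine, up to logarithmic factors, how many gradient evaluations the same problem requires. Let $\kappa_x=L_x/\mu_x$, $\kappa_y=L_y/\mu_y$ and $\chi=L_{xy}/\sqrt{\mu_x\mu_y}$. Whenever $L_{xy}^2\le L_xL_y$, the deterministic first-order complexity is
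\[
\widetilde\Theta\big(\kappa_x+\kappa_y+\min\{\chi^2\kappa_x,\ \chi^2\kappa_y,\ \kappa_x\kappa_y\}\big).
\]
For $\chi^2\le\max\{\kappa_x,\kappa_y\}$ it is attained by plain simultaneous gradient descent-ascent. Over the rest of the range, stronger coupling does not make the problem harder. The lower bound rests on a hard chain whose gradient norm is bounded above and below within a logarithmic factor.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{prob}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}f(x,y),
\end{equation}
where $f$ need not be convex in $x$ or concave in $y$, but satisfies a P\L\ inequality in each variable. Examples arise in robust least squares and linear-quadratic games \cite{YKH}. Five constants describe such a problem: the P\L\ constants $\mu_x,\mu_y$, the smoothness constants $L_x,L_y$ of the two blocks, and the coupling constant $L_{xy}$. Rescaling $x$ and $y$ leaves three numbers unchanged:
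\[
\kappa_x=\frac{L_x}{\mu_x},\qquad \kappa_y=\frac{L_y}{\mu_y},\qquad \chi=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}.
\]

The main theorem of Doan \cite[Theorem 1]{Doan} says that continuous-time gradient descent-ascent reaches accuracy $\epsilon$ in time $O(\kappa^2\log(1/\epsilon))$, where $\kappa=L_{xy}/\min\{\mu_x,\mu_y\}$. Neither $L_x$ nor $L_y$ appears, and the discrete-time analysis is left open there. Any algorithm must pay for $\kappa_x$ and $\kappa_y$, even when the players are uncoupled. The question is how this cost combines with the cost of coupling. One might hope that the two add, as they do for strongly convex-strongly concave problems with bilinear coupling. We show that they multiply, until the product reaches $\kappa_x\kappa_y$.

\medskip\noindent\textbf{Main Contributions.} Put
\begin{equation}\label{T}
\Tc=\kappa_x+\kappa_y+\min\{\chi^2\kappa_x,\ \chi^2\kappa_y,\ \kappa_x\kappa_y\}.
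\end{equation}
Theorem \ref{thm:upper} shows that $O(\Tc\log(1/\epsilon))$ gradient evaluations suffice when $\chi^2\le\kappa_x\kappa_y$. Its first part, valid for every $\chi$, is a discrete-time counterpart of Doan's theorem. Theorem \ref{thm:lower}, the main result, shows that every deterministic first-order method needs $\Tc$ evaluations, up to a polylogarithmic factor, just to halve the duality gap. Thus the quadratic dependence on the coupling found in \cite{Doan} cannot be accelerated by any such method while $\chi^2\le\max\{\kappa_x,\kappa_y\}$.

\subsection{Related Works}
\paragraph{Two-Sided P\L\ Settings.} With a single smoothness constant, Yang, Kiyavash and He \cite{YKH} proved the bound $O(\kappa_x\kappa_y^2\log(1/\epsilon))$ for alternating gradient descent-ascent. Chen, Yao and Luo \cite{CYL} obtained $\widetilde O(\kappa_x\kappa_y\log^2(1/\epsilon))$ with a proximal outer loop. The closest work that separates the coupling is by Rankawat et al.\ \cite{RMLS}. Their method needs $\widetilde O((\kappa_f^2+\kappa_f\chi^2)\log^2(1/\epsilon))$ iterations when the blocks share their constants and $\kappa_f=\kappa_x=\kappa_y$. Theorem \ref{thm:upper} removes the term $\kappa_f^2$ and one logarithm. Theorem \ref{thm:lower} shows that the other term is necessary for $\chi^2\le\kappa_f$. Mourrat \cite{Mourrat} showed that the flow can cycle when the time scales are equal.

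\paragraph{Lower Bounds.} Yue, Fang and Lin \cite{YFL} proved that gradient descent is optimal for P\L\ minimization, which accounts for the term $\kappa_x+\kappa_y$. Pan and Li \cite{PL} proved a tight bound for nonconvex-P\L\ problems, and Ha \cite{Ha} showed that gradient descent-ascent is suboptimal on that class. Both use a single smoothness constant and impose no P\L\ inequality in $x$.

\paragraph{Borrowed Techniques.} We use the zero-chain and resisting-oracle framework of \cite{CDHS}. Delaying each link of a primal chain by a dual chain goes back to \cite{LTZJ,ZYGKH}. It was carried to the P\L\ setting in \cite{PL}, together with a perspective scaling like our function $E$ below. A locally smoothed extremum of staggered terms is a classical source of hard instances \cite{GN}, and hard Lipschitz functions with gradients bounded away from zero appear in \cite{KS}. The second algorithm in Theorem \ref{thm:upper} and its Lyapunov function are simultaneous versions of those in \cite{ZXSL,YOLH}. We include its analysis to keep the paper self-contained.

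\medskip\noindent\textbf{Notation.} Norms are Euclidean. For a vector $v$, the parts $v_+=\max(v,0)$ and $v_-=\max(-v,0)$, inequalities and monotonicity are all coordinatewise. The letters $c,C$ denote positive absolute constants that may change from line to line. For a $C^1$ function, a bound on second derivatives means the corresponding local Lipschitz bound on first derivatives.

\section{Two-Time-Scale Gradient Descent-Ascent Dynamics}
The dynamics of \cite{Doan} are $\dot x=-\alpha\nabla_xf$, $\dot y=\beta\nabla_yf$. With the step sizes chosen there, the decay rate $1/(20\kappa^2)$ equals $\beta\mu_y/(20\chi^2)$. So the error halves after $O(\chi^2)$ relaxation times of the fast variable. We consider the Euler discretization
\begin{equation}\label{gda}
x_{k+1}=x_k-\alpha\nabla_xf(x_k,y_k),\qquad y_{k+1}=y_k+\beta\nabla_yf(x_k,y_k),
\end{equation}
and compare it with all \emph{deterministic first-order methods}. Such a method knows the five constants, queries $(f,\nabla f)$ at arbitrary adaptively chosen points, and then outputs a point.

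\medskip\noindent\textbf{Technical Approach.} In our hard instance each player must traverse a chain with up to $\chi^2$ links. Each link is hidden behind a gate, which opens only after the opponent has traversed a long chain of its own. There are two obstacles.

First, the usual chains have points where the gradient is polynomially larger than the P\L\ inequality requires. Coupling two of them makes $L_{xy}$ too large. We use instead a chain built from norms of the tails of a vector, whose gradient norm varies only by a logarithmic factor.

Second, a player waiting at a closed gate is far from optimal, so the P\L\ inequality requires it to have a large gradient. We give it a descent direction that reveals nothing: it can raise the opponent's loss through a sequence of dyadic scales.

The following assumptions hold throughout.

\begin{assump}\label{A1}
For all $x,x',y,y'$,
\begin{align*}
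\|\nabla_xf(x,y)-\nabla_xf(x',y')\|&\le L_x\|x-x'\|+L_{xy}\|y-y'\|,\\
\|\nabla_yf(x,y)-\nabla_yf(x',y')\|&\le L_{xy}\|x-x'\|+L_y\|y-y'\|.
\end{align*}
\end{assump}

\begin{assump}\label{A2}
The extrema $\Phi(x)=\max_yf(x,y)$ and $\Psi(y)=\min_xf(x,y)$ are attained, and $f$ has a saddle point, with value $f^\star$. For constants $0<\mu_x\le L_x$ and $0<\mu_y\le L_y$,
\[
\|\nabla_xf(x,y)\|^2\ge2\mu_x\big(f(x,y)-\Psi(y)\big),\qquad \|\nabla_yf(x,y)\|^2\ge2\mu_y\big(\Phi(x)-f(x,y)\big).
\]
\end{assump}

We measure error by the duality gap $\Delta$, which has a computable upper bound $\Gamma$:
\[
\Delta(x,y):=\Phi(x)-\Psi(y)\ \le\ \Gamma(x,y):=\frac{\|\nabla_xf(x,y)\|^2}{2\mu_x}+\frac{\|\nabla_yf(x,y)\|^2}{2\mu_y}.
\]
Both are invariant under separate rescalings of $x$ and $y$. The complexity therefore depends on the five constants only through $(\kappa_x,\kappa_y,\chi)$.

\begin{table}[h]
\centering
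\caption{Gradient evaluations when the blocks share their constants, so that $\kappa_x=\kappa_y=\kappa_f$ and $\chi$ is the $\kappa$ of \cite{Doan}. Logarithmic factors are omitted.}
\medskip
\begin{tabular}{l|c|c}
\toprule
Coupling & Prior upper bounds & This paper (upper and lower)\\
\midrule
$\chi\le\sqrt{\kappa_f}$ & $\kappa_f^2$ \cite{CYL,RMLS} & $\kappa_f(1+\chi^2)$\\
$\sqrt{\kappa_f}\le\chi\le\kappa_f$ & $\kappa_f^2$ \cite{CYL},\quad $\kappa_f\chi^2$ \cite{RMLS} & $\kappa_f^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Main Results}
We first prove the upper bounds, then construct the hard instance, and then deduce the lower bound. All lemmas are proved in Section \ref{sec:proofs}.

\subsection{Upper Bounds}
For \eqref{gda} we take
\begin{equation}\label{steps}
\alpha=\frac1{\mu_x(6\kappa_x+16\chi^2\kappa_y)},\qquad\beta=\frac1{2L_y},
\end{equation}
and use the Lyapunov function of \cite{YKH,Doan} with equal weights, $V=(\Phi-f^\star)+(\Phi-f)$.

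\begin{lem}\label{lem:gda}
Along \eqref{gda} with \eqref{steps}, $V_k-V_{k+1}\ge\frac12\min\{\alpha\mu_x,\beta\mu_y\}\,\Gamma_k$.
\end{lem}

If $\chi^2\le\kappa_x\kappa_y$, we may rescale so that $L_x=L_y=\frac12\ge L_{xy}$. Then $\nabla f$ is $1$-Lipschitz and $\mu_x\mu_y=1/(4\kappa_x\kappa_y)$. In these variables the smoothed iteration starts from $z_0=x_0$ and reads
\begin{equation}\label{sgda}
(x,y,z)\leftarrow(x,y,z)+\tfrac1{100}\Big(-\nabla_xf-2(x-z),\ \tfrac14\nabla_yf,\ \tfrac{\mu_y}{128}(x-z)\Big).
\end{equation}

\begin{lem}\label{lem:sgda}
There is a function $W(x,y,z)\ge0$ such that $W_0\le3\Delta_0$ and, along \eqref{sgda},
\[
W_k-W_{k+1}\ge c\max\{W_k,\Gamma_k\}/(\kappa_x\kappa_y).
\]
\end{lem}

\begin{thm}\label{thm:upper}
Let $0<\epsilon\le\frac12$. The iterate with the smallest $\Gamma$ satisfies $\Delta\le\epsilon\Delta(x_0,y_0)$ after
\begin{enumerate}
\item[(i)] $O((\kappa_x+\kappa_y+\chi^2\kappa_y)\log(1/\epsilon))$ steps of \eqref{gda} with \eqref{steps}, for any $\chi$;
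\item[(ii)] $O(\kappa_x\kappa_y\log(1/\epsilon))$ steps of \eqref{sgda}, if $\chi^2\le\kappa_x\kappa_y$.
\end{enumerate}
Hence $O(\Tc\log(1/\epsilon))$ gradient evaluations suffice whenever $L_{xy}^2\le L_xL_y$.
\end{thm}

\begin{proof}
We have $0\le V\le2\Delta\le2\Gamma$. So each of the two lemmas gives a nonnegative sequence with $V_0\le3\Delta_0$ and $V_k-V_{k+1}\ge\max\{V_k,\Gamma_k\}/N$. Here $N$ is an integer of order $\kappa_x+\kappa_y+\chi^2\kappa_y$ in case (i) and $\kappa_x\kappa_y$ in case (ii). Thus $V_k\le3e^{-k/N}\Delta_0$, and summing over the next $N$ steps gives $\min_{k\le j<k+N}\Gamma_j\le V_k$. Take $k=\lceil N\log(3/\epsilon)\rceil$.

Applying (i) to $-f$ with the players exchanged replaces $\chi^2\kappa_y$ by $\chi^2\kappa_x$. The best of the three bounds is $O(\Tc\log(1/\epsilon))$.
\end{proof}

\subsection{A Weakly Coupled Hard Instance}
We need four $C^1$ functions with Lipschitz derivatives.
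\begin{itemize}
\item Let $b'(t)=-(1-|t|)_+$ with $b(0)=\frac12$. Then $b=1$ on $(-\infty,-1]$, $b(t)=\frac12(1-t)_+^2$ for $t\ge0$, and
\begin{equation}\label{bPL}
b(t)\le4b'(t)^2\qquad\text{for }t\ge-\tfrac12.
\end{equation}
\item Let $\psi(t)=1-b(8t-3)$. It is $0$ for $t\le\frac14$ and $1$ for $t\ge\frac12$, and $0\le\psi'\le8$.
\item Let $p(t)=\sin^2t$ on $[0,\pi/2]$, with $p=0$ to the left and $p=1$ to the right.
\item Let $E(s,z)=s^2b(z/s)$ for $s>0$, and $E(0,z)=0$. It is nondecreasing in $s$, because $2b(t)\ge tb'(t)$, and nonincreasing in $z$. Since $b'$ vanishes outside $[-1,1]$, its second derivatives are bounded and $\|\nabla E\|\le Cs$.
\end{itemize}

The first ingredient is the chain. The function $u_n$ measures progress, and $\bar u_n$ is a close copy whose gradient never reveals a new coordinate.

\begin{lem}\label{lem:chain}
For each integer $n\ge200$ there are nondecreasing, $3$-Lipschitz, $C^1$ functions $u_n,\bar u_n:\R^n\to\R$, with second derivatives at most $Cn\log n$, such that:
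\begin{enumerate}
\item[(a)] $u_n(0)=0$, $-\frac12\le u_n\le\bar u_n\le u_n+\frac1n$, and $u_n(t,\dots,t)\to\infty$ as $t\to\infty$.
\item[(b)] If $u_n(w)\le100$, then $\|\nabla u_n(w)\|+\|w_-\|\ge c/\log n$.
\item[(c)] If $w_j=0$, then $\partial_j\bar u_n(w)=0$.
\item[(d)] Let $0\le k<n$ and $w_j=0$ for all $j>k$. Then $u_n(w)\le4k/n$ and $\partial_ju_n(w)=0$ for $j>k+1$. If $k\ge1$ and $\partial_{k+1}u_n(w)\ne0$, then $w_k>2/n$.
\end{enumerate}
\end{lem}

Fix integers $m,n,\tilde m,\tilde n\ge200$ and put $\Lambda=\log(mn\tilde m\tilde n)$. The instance consists of two modules, and we describe the first. Let $K=\lceil\log_2m\rceil$ and $\sigma_l=2^{-l}$ for $0\le l\le K$. The module has an \emph{outer variable} $a\in\R^m$ and \emph{delay variables} $w_{l,j}\in\R^n$, for $0\le l\le K$ and $1\le j\le m$. It also reads the outer variable $\tilde a\in\R^{\tilde m}$ of the second module. Set
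\[
z_{l,j}=u_n(w_{l,j}/\sqrt{\sigma_l}),\qquad \theta_1=1-\psi(4\bar u_{\tilde m}(\tilde a)),\qquad\theta_2=1-\psi(2\bar u_{\tilde m}(\tilde a)).
\]

Probabilities give a convenient way to write the next functions, which are deterministic. For each pair $(l,j)$ take an outer trial with success probability $p(a_j/\sigma_l)$ and a delay trial with success probability $p(z_{l,j})$, all independent. Let $I_l$ be the largest $j$ for which the outer trial $(l,j)$ succeeds. Let $J_l$ be the largest $j$ for which some delay trial $(l',j)$ with $l'\le l$ succeeds. Each is $0$ if there is no such $j$. Define
\[
M_l=\Pb(I_l>J_l),\qquad s_{l,j}=100\sqrt{\Pb(I_l=j)},
\]
and
\begin{align*}
U&=u_m(a)+\psi(\theta_1M_K)\big(\bar u_m(a)-u_m(a)\big),\\
D&=2\sum_{l=0}^K\sigma_l\big(2^{11}\theta_1M_l-1\big)_+^2,\qquad
S=\sum_{l=0}^K\sigma_l\sum_{j=1}^mE(\theta_2s_{l,j},z_{l,j}).
\end{align*}
The number $M_l$ records whether the outer variable is ahead of the delay variables at scale $\sigma_l$. When it is ahead at the finest scale, $U=\bar u_m(a)$ and the gate is closed. The term $D$ then supplies a gradient in $a$, while $S$ supplies a gradient in $w$. The factors $\theta_1,\theta_2$ switch the mechanism off once the opponent has advanced far along its own chain.

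\begin{lem}\label{lem:module}
The functions $U,D,S$ are $C^1$, and there are absolute constants $0<c_1\le1\le C_1$ such that:
\begin{enumerate}
\item[(a)] $U,D$ are nondecreasing in $a$, and $U,D,S$ are nonincreasing in $(w,\tilde a)$. Also $0\le D,S\le C_1$ and $u_m(a)\le U\le\min\{\bar u_m(a),u_m(a)+D\}$. If $\bar u_{\tilde m}(\tilde a)\ge\frac14$, then $D=S=0$.
\item[(b)] Their gradients have norm at most $C_1\Lambda$. Their second derivatives are at most $C\Lambda^2m$ in $a$, at most $C\Lambda^2(n+\tilde m)$ in $(w,\tilde a)$, and at most $C\Lambda^2\sqrt m$ between these two groups.
\item[(c)] $D+S\le C\Lambda^2(\|\nabla_wS\|^2+\|w_-\|^2)$.
\item[(d)] If $U+D\le1$, then $\|\nabla_a(U+D)\|+\|a_-\|\ge c_1/\Lambda$.
\end{enumerate}
\end{lem}

The second module is obtained by exchanging all symbols with and without a tilde. Each player owns one outer variable and the other module's delay variables:
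\[
x=(a,\tilde w),\qquad y=(\tilde a,w).
\]
Put $\tau=c_1/(16C_1\Lambda^2)$, $\eta=1/(128C_1)$, $G=D+\tau S$ and $\tilde G=\tilde D+\tau\tilde S$. The hard instance is
\begin{equation}\label{hard}
\begin{aligned}
f(x,y)&=H(U,G,\tilde U,\tilde G)+\|x_-\|^2-\|y_-\|^2,\\
H&=b(U+G)-b(\tilde U+\tilde G)+\eta\big(\psi(G)\tilde G-\psi(\tilde G)G\big).
\end{aligned}
\end{equation}
The last term of $H$ keeps both gradients nonzero when $G$ and $\tilde G$ are both large.

\begin{lem}\label{lem:class}
The function \eqref{hard} satisfies Assumptions \ref{A1} and \ref{A2} with
\[
\mu_x=\mu_y=c\Lambda^{-6},\quad L_x=C\Lambda^2(m+\tilde n),\quad L_y=C\Lambda^2(\tilde m+n),\quad L_{xy}=C\Lambda^2\sqrt{m+\tilde m}.
\]
Its duality gap is $\Delta(x,y)=b(u_m(a))+b(u_{\tilde m}(\tilde a))+\|x_-\|^2+\|y_-\|^2$. In particular $\Delta(0,0)=1$.
\end{lem}

Given a sequence of points, call a coordinate \emph{revealed} once the corresponding partial derivative of $f$ has been nonzero at one of them. The sequence is \emph{zero-respecting} if each point is supported on coordinates revealed by earlier points.

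\begin{lem}\label{lem:slow}
If $T\le c\min\{mn,\tilde m\tilde n\}/\sqrt\Lambda$, then the first $T+1$ points of any zero-respecting sequence for \eqref{hard} satisfy $\Delta>\frac12$.
\end{lem}

\subsection{Lower Bound}
\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ with the following property. Let $0<\mu_x\le L_x$, $0<\mu_y\le L_y$ and $L_{xy}\ge0$. For every deterministic first-order method that makes at most
\[
\frac{c\,\Tc}{\log^C(3\kappa_x\kappa_y)}
\]
queries, there is a finite-dimensional $f$ satisfying Assumptions \ref{A1} and \ref{A2} with these constants on which the output satisfies $\Delta(\hat x,\hat y)>\frac12\Delta(0,0)>0$.
\end{thm}

\begin{proof}
\emph{Reduction to zero-respecting sequences.} We recall the argument of \cite{CDHS}, with one rotation for each player as in \cite{PL}. Given $f$ and a method making $T$ queries, consider $f(Q_x^\top X,Q_y^\top Y)$, where $Q_x,Q_y$ have orthonormal columns and $T+1$ more rows than columns. This function has the same five constants, and its gap is $\Delta(Q_x^\top X,Q_y^\top Y)$.

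Choose the columns during the run. At each query, evaluate $f$ and $\nabla f$ with all unrevealed coordinates set to zero. Give each newly revealed coordinate a column orthogonal to the earlier columns and to all queries so far. At the end, choose the remaining columns orthogonal also to the output. All answers are consistent with the final matrices, and the images of the queries and of the output form a zero-respecting sequence.

\emph{The coupled term.} Let $\Lambda_0=\log(3\kappa_x\kappa_y)$ and $R=C_2\Lambda_0^{16}$, where $C_2$ is a large absolute constant. Suppose that $\kappa_x,\kappa_y,\chi^2\ge200R$, and take
\[
m=\Big\lfloor\frac{\min\{\chi^2,\kappa_x\}}R\Big\rfloor,\quad n=\Big\lfloor\frac{\kappa_y}R\Big\rfloor,\quad
\tilde m=\Big\lfloor\frac{\min\{\chi^2,\kappa_y\}}R\Big\rfloor,\quad\tilde n=\Big\lfloor\frac{\kappa_x}R\Big\rfloor.
\]
Then $\Lambda\le2\Lambda_0$. By Lemma \ref{lem:class}, the three invariants of \eqref{hard} are at most $\kappa_x,\kappa_y,\chi$. After rescaling, it satisfies the assumptions with the prescribed constants. Lemma \ref{lem:slow} gives the lower bound
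\[
c\min\{\chi^2\kappa_x,\chi^2\kappa_y,\kappa_x\kappa_y\}/(R^2\sqrt{\Lambda_0}).
\]
If instead one of $\kappa_x,\kappa_y,\chi^2$ is below $200R$, the minimum in \eqref{T} is at most $200R\max\{\kappa_x,\kappa_y\}$. So it remains to prove the lower bound $c\max\{\kappa_x,\kappa_y\}/R$.

\emph{The uncoupled term.} By symmetry let $\kappa_x\ge\kappa_y$. We may assume $\kappa_x\ge200R$, since shifted quadratics show that one query is always needed. With $n=\lfloor\kappa_x/R\rfloor$, take
\[
f(x,y)=b(u_n(x))+\|x_-\|^2-\tfrac12y^2.
\]
Both terms of $\nabla_xf$ are nonpositive. By \eqref{bPL} and Lemma \ref{lem:chain}(b), the $x$-part has P\L\ constant $c/\log^2n$, and hence condition number at most $Cn\log^3n\le\kappa_x$. The initial gap is $\frac12$. By Lemma \ref{lem:chain}(d), after at most $n/20$ zero-respecting queries the gap is at least $b(\frac15)>\frac14$.
\end{proof}

\section{Proofs of Technical Lemmas}\label{sec:proofs}

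\subsection{Proof of Lemma \ref{lem:gda}}
\begin{proof}
Rescale so that $\mu_x=\mu_y=1$, and write $g=\nabla_xf(x,y)$, $h=\nabla_yf(x,y)$. Let $y^\star$ be a maximizer of $f(x,\cdot)$ nearest to $y$, and let $g^\star=\nabla_xf(x,y^\star)$. The P\L\ inequality implies quadratic growth, $\frac12\|y-y^\star\|^2\le\Phi(x)-f(x,y)$ \cite{KNS}. Hence $\|y-y^\star\|\le\|h\|$ and $\|g^\star-g\|\le\chi\|h\|$. Since $\nabla_yf(x,y^\star)=0$, for every $d$ we have
\[
\Phi(x+d)\le f(x+d,y^\star)+\tfrac12\|\nabla_yf(x+d,y^\star)\|^2\le\Phi(x)+\langle g^\star,d\rangle+\tfrac12(\kappa_x+\chi^2)\|d\|^2.
\]
Combining this with Assumption \ref{A1} for the term $-f$ of $V$,
\begin{align*}
V_{k+1}-V_k&\le-\alpha\langle2g^\star-g,g\rangle-\beta\|h\|^2+(\tfrac32\kappa_x+\chi^2)\alpha^2\|g\|^2+\tfrac12\kappa_y\beta^2\|h\|^2+\chi\alpha\beta\|g\|\|h\|\\
&\le-\alpha\big(\tfrac12-\tfrac32(\kappa_x+\chi^2)\alpha\big)\|g\|^2-\big(\beta-\kappa_y\beta^2-2\alpha\chi^2\big)\|h\|^2.
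\end{align*}
The second line uses $\langle2g^\star-g,g\rangle\ge\frac12\|g\|^2-2\|g^\star-g\|^2$, Young's inequality and $\kappa_y\ge1$. By \eqref{steps}, it is at most $-\frac\alpha4\|g\|^2-\frac\beta4\|h\|^2$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sgda}}
\begin{proof}
The functions $F(x,y,z)=f(x,y)+\|x-z\|^2$ and $\Phi(x)+\|x-z\|^2$ are $1$-strongly convex in $x$. Denote their minima by $d(y,z)\le P(z)$ and their minimizers by $\hat x(y,z)$ and $\bar x(z)$. Set
\[
W=(F-d)+(P-d)+(P-f^\star).
\]
Each term is nonnegative. Each is at most $\Delta(x,y)$ when $z=x$, because then $\Psi(y)\le d\le P\le\Phi(x)$.

The map $\hat x$ is $1$-Lipschitz in $y$, and both minimizers are $2$-Lipschitz in $z$. Also $\nabla d=(\hat h,2(z-\hat x))$ with $\hat h=\nabla_yf(\hat x,y)$, and $\nabla P=2(z-\bar x)$. So $\nabla F,\nabla d,\nabla P$ are Lipschitz with constants $5,7,6$, and $\nabla W$ is $31$-Lipschitz.

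Put $g=\nabla_xF$, $h=\nabla_yf(x,y)$, $\gamma=\mu_y/128$ and
\[
A=\|g\|^2+\tfrac1{16}\|h\|^2+\gamma\|x-z\|^2.
\]
We have $\|h-\hat h\|\le\|x-\hat x\|\le\|g\|$. Strong convexity and the P\L\ inequality in $y$ give
\begin{equation}\label{prox}
P-d+\tfrac12\|\hat x-\bar x\|^2\le\Phi(\hat x)-f(\hat x,y)\le(\|g\|^2+\|h\|^2)/\mu_y.
\end{equation}
The direction $e=(-g,h/4,\gamma(x-z))$ in \eqref{sgda} satisfies $\|e\|^2\le A$, and
\begin{align*}
\langle\nabla W,e\rangle&=-\|g\|^2+\tfrac14\langle h-2\hat h,h\rangle-2\gamma\|x-z\|^2+4\gamma\langle\hat x-\bar x,x-z\rangle\\
&\le-\tfrac12\|g\|^2-\tfrac18\|h\|^2-\gamma\|x-z\|^2+4\gamma\|\hat x-\bar x\|^2\le-\tfrac7{16}A.
\end{align*}
One step therefore lowers $W$ by at least $(\frac7{1600}-\frac{31}{20000})A\ge A/400$.

Finally, $\nabla_xf=g-2(x-z)$ gives $\Gamma\le512A/(\mu_x\mu_y)$. Together with $F-d\le\frac12\|g\|^2$, \eqref{prox} and $P-f^\star\le\Gamma+\|x-z\|^2$, this yields $W\le660A/(\mu_x\mu_y)$.
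\end{proof}

\subsection{Proof of Lemma \ref{lem:chain}}
\begin{proof}
\emph{A local soft minimum.} Let $\delta=1/n$ and $q=3+\log n$. For $v\in\R^n$, let $t$ be the unique solution of $\sum_ie_i^q=1$, where $e_i=(t-v_i)_+/\delta$. Put $\operatorname{sm}(v)=t-\delta$. This function is $C^2$, nondecreasing, commutes with adding a constant, and satisfies
\[
\min v-\delta\le\operatorname{sm}(v)\le\min v.
\]
Its gradient is the probability vector $\lambda_i\propto e_i^{q-1}$. Call $i$ \emph{active} if $\lambda_i>0$; then $v_i<\min v+\delta$. Differentiating the defining equation twice in a direction $h$ gives
\[
|\ddot t|=\frac{q-1}\delta\cdot\frac{\sum_ie_i^{q-2}(\dot t-h_i)^2}{\sum_ie_i^{q-1}}\le Cn\log n\,\max_ih_i^2,
\]
since $\sum e_i^{q-1}\ge1$ and $\sum e_i^{q-2}\le n^{2/q}\le C$.

\emph{Definition.} Let $\rho(r)=\sqrt{\delta^2+r^2}-\delta$ and $r_i=\|(w_i,\dots,w_n)_+\|$. Set
\[
v_i(w)=4\delta(i-1)+\rho(r_i)+\delta\big(\tfrac12-b(w_i/\delta)\big),\qquad
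u_n(w)=\operatorname{sm}(v(w))-\tfrac14\big(1-e^{-\rho(\|w_-\|)}\big).
\]
Define $\bar u_n$ in the same way with $b$ replaced by $0$. Each $v_i$ is nondecreasing, with gradient at most $2$ and second derivatives at most $2n$. The term $-\frac14(1-e^{-\rho(\|w_-\|)})$ is nondecreasing, with gradient at most $\frac14$ and second derivatives at most $Cn$. The regularity claims, (a) and (c) follow.

\emph{Part (d).} For $i>k$ we have $v_i=4\delta(i-1)$. So $u_n\le4\delta k$, and no $i>k+1$ is active. At a zero coordinate $j$, the derivative $\partial_ju_n$ is nonzero only if $j$ is active. If $k\ge1$ and $k+1$ is active, then
\[
4\delta k<v_k+\delta\le4\delta(k-1)+(w_k)_++\tfrac32\delta,
\]
so $w_k>2\delta$.

\emph{Part (b).} All contributions to $\nabla u_n$ are nonnegative, so it suffices to find one that is large. The claim is clear if $\|w_-\|\ge1$. If $\delta/2\le\|w_-\|\le1$, the last term of $u_n$ has gradient at least $c$. So assume $\|w_-\|<\delta/2$.

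If $r_i\le\delta/2$, then $v_i-4\delta(i-1)\in[-\delta/2,\delta]$. Hence at most one such index is active. If it has $\lambda_i\ge\frac12$, then $\partial_iu_n\ge\frac12|b'(w_i/\delta)|\ge\frac14$.

Otherwise the active indices with $r_i>\delta/2$ carry weight at least $\frac12$. They have $r_i\le101$, because $u_n\le100$. Group them by the dyadic interval containing $r_i$. Some group has weight at least $c/\log n$. Let $j$ be its largest index, and let $\xi=(0,\dots,0,w_j,\dots,w_n)_+/r_j$, a nonnegative unit vector. Every $i$ in the group satisfies
\[
\langle\nabla v_i,\xi\rangle\ge r_j\big/\sqrt{\delta^2+r_i^2}\ge1/\sqrt8.
\]
Thus $\langle\nabla u_n,\xi\rangle\ge c/\log n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:module}}
\begin{proof}
\emph{Part (a).} The probability $M_l$ is nondecreasing in $a$ and nonincreasing in $z$. The monotonicity claims follow from this and the monotonicity of $u_n$, $\bar u_n$, $\psi$ and $E$. The upper bounds on $D,S$ use $\sum_l\sigma_l\le2$ and $\sum_js_{l,j}^2\le100^2$. If $U>u_m(a)$, then $\theta_1M_K>\frac14$, so $D\ge2\sigma_K\ge1/m\ge U-u_m(a)$. If $\bar u_{\tilde m}(\tilde a)\ge\frac14$, then $\theta_1=\theta_2=0$.

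\emph{Part (b).} Consider any list of $N$ independent trials with success probabilities $p(t_1),\dots,p(t_N)$. Let $\phi(t)\in\R^{N+1}$ be the unit vector of square roots of the probabilities that the last success is at $0,1,\dots,N$. Clip each $t_j$ to $[0,\pi/2]$. Then $\phi=\phi^{(N)}$, where
\[
\phi^{(0)}=1,\qquad\phi^{(j)}=(\cos t_j\,\phi^{(j-1)},\ \sin t_j).
\]
On each box cut out by the hyperplanes $t_j\in\{0,\pi/2\}$, the derivatives in a direction $h$ satisfy
\[
\|\dot\phi^{(j)}\|^2\le\|\dot\phi^{(j-1)}\|^2+h_j^2,\qquad
\|\ddot\phi^{(j)}\|\le\cos t_j\|\ddot\phi^{(j-1)}\|+2|h_j|\,\|h\|\sin t_j+h_j^2.
\]
Unrolling gives
\[
\|\dot\phi\|\le\|h\|,\qquad\|\ddot\phi\|\le\|h\|^2+2\|h\|\sum_j|h_j|\phi_j\le3\|h\|^2.
\]
Across a face of a box, the derivative of a component $\phi_j$ can jump only where $\phi_j=0$.

Let $\phi$ be this vector for the outer trials at scale $l$. Let $\phi^*$ be the one for the delay trials with $l'\le l$, listed in order of increasing $j$. Then $s_{l,j}=100\phi_j$, and $M_l=\|\Pi(\phi\otimes\phi^*)\|^2$ for a fixed coordinate projection $\Pi$. In particular $M_l$ is $2$-Lipschitz in $z$. The derivatives of $M_l$ and of $E$ with respect to a vanishing component are zero, so the jumps do not affect them. Consequently the $l$-th summand of $D$ or $S$ has the form
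\[
\sigma_l\,\Theta\big(a/\sigma_l,\ (z_{l',j})_{l'\le l,\,j\le m},\ \bar u_{\tilde m}(\tilde a)\big),
\]
where $\Theta$ is $C^1$ with first and second derivatives bounded by an absolute constant.

The map $w\mapsto(z_{l',j})_{l'\le l}$ acts on disjoint blocks, and $\sigma_{l'}\ge\sigma_l$. So its Jacobian has norm at most $3/\sqrt{\sigma_l}$, and its second derivative has norm at most $Cn\Lambda/\sigma_l$. The summand therefore has gradient at most $C$. Its second derivatives are at most $C/\sigma_l$ in $a$, at most $C\Lambda(n+\tilde m)$ in $(w,\tilde a)$, and at most $C/\sqrt{\sigma_l}$ between the two. Sum over the $K+1\le C\Lambda$ scales and use $1/\sigma_l\le2m$.

The factor $\psi(\theta_1M_K)$ in $U$ is also such a $\Theta$, with $l=K$. It multiplies $\bar u_m-u_m$, which is at most $2\sigma_K$, has gradient at most $6$, and has second derivatives at most $Cm\Lambda$. The product rule gives the same bounds for $U$.

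\emph{Part (c).} We first show $D\le CS$. We may assume $\theta_1>0$, and then $\theta_2=1$. Fix $l$ and write $P_j=\Pb(I_l=j)$. Suppose first that $z_{l,j}\ge s_{l,j}$ for all $j$. Since $\sin t\ge2t/\pi$ on $[0,\pi/2]$, we have $p(z_{l,j})\ge\min\{1,2^{11}P_j\}$. Hence
\[
M_l\le\sum_{i=1}^mP_i\exp\Big(-2^{11}\sum_{j\ge i}P_j\Big)\le\int_0^1e^{-2^{11}r}\,dr\le2^{-11}.
\]
In general, $M_l$ depends on $z$ only through $z_+$ and is $2$-Lipschitz in it. Raising each $(z_{l,j})_+$ to at least $s_{l,j}$ shows that
\[
(M_l-2^{-11})_+^2\le4\sum_j\big(s_{l,j}-(z_{l,j})_+\big)_+^2\le8\sum_jE(s_{l,j},z_{l,j}).
\]
Thus $D\le CS$.

Next consider a nonzero term $\sigma_lE(s,z)$ of $S$, and let $\xi=w_{l,j}/\sqrt{\sigma_l}$. Then $z=u_n(\xi)<s\le100$, and
\[
\|\nabla_{w_{l,j}}S\|^2=\sigma_l(\partial_zE)^2\|\nabla u_n(\xi)\|^2.
\]
If $z\ge-s/2$, then $E\le4(\partial_zE)^2\le C$ by \eqref{bPL}, and Lemma \ref{lem:chain}(b) gives
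\[
E\le C\Lambda^2\big((\partial_zE)^2\|\nabla u_n(\xi)\|^2+\|\xi_-\|^2\big).
\]
If $z<-s/2$, then $E\le4z^2\le36\|\xi_-\|^2$, because $z\ge u_n(-\xi_-)\ge-3\|\xi_-\|$. Multiply by $\sigma_l$ and sum.

\emph{Part (d).} Both $\nabla_aU$ and $\nabla_aD$ are nonnegative. If $\theta_1M_K\le\frac14$, then $\nabla_aU=\nabla u_m(a)$ and $u_m(a)\le1$, so Lemma \ref{lem:chain}(b) applies. Assume therefore that $\theta_1M_K>\frac14$, so that both factors exceed $\frac14$.

Write $p_{l,j}=p(a_j/\sigma_l)$, and consider the random variables
\[
X_l=1-\prod_{j>J_l}(1-p_{l,j}),\qquad\mathbb EX_l=M_l.
\]
We have $J_{l-1}\le J_l$ and $p_{l-1,j}\ge p_{l,j}/4$. Keeping each success with probability $\frac14$ divides the chance of some success by at most $4$. Hence $X_{l-1}\ge X_l/4$. With $q_l=\Pb(X_l\ge\frac18)$ and $\Omega_l=\{\frac18\le X_l\le\frac12\}$, this gives
\[
q_l-q_{l-1}\le\Pb(\Omega_l),\qquad\theta_1M_l\ge q_l/32.
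\]
From $M_K>\frac14$ we get $q_K\ge\frac18$. From $U\ge-\frac12$ we get $D\le\frac32$, so $\theta_1M_0\le2^{-10}$ and $q_0\le\frac1{32}$. Let $l_0$ be the largest index with $q_{l_0}<\frac1{16}$. Summing over $l>l_0$, we find an $l>l_0$ with
\[
\Pb(\Omega_l)\ge\frac1{16K},\qquad\theta_1M_l\ge2^{-9}.
\]

Let $j_0$ be the largest value of $J_l$ on $\Omega_l$. Then $\sum_{j>j_0}p_{l,j}\ge\frac18$. On $\Omega_l$, for $j>j_0$ with $a_j>0$, we have $p_{l,j}\le\frac12$ and
\[
\sigma_l\,\partial_{a_j}X_l=2(1-X_l)\tan(a_j/\sigma_l)\ge\sqrt{p_{l,j}}.
\]
All partial derivatives of $X_l$ in $a$ are nonnegative on every outcome. Hence $\sigma_l\|\nabla_aM_l\|\ge\Pb(\Omega_l)/\sqrt8$. The $l$-th summand of $D$ alone thus has $a$-gradient at least $c/K$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:class}}
\begin{proof}
The first and second derivatives of $H$ are bounded on the range $0\le G,\tilde G\le2C_1$. So Lemma \ref{lem:module}(b) gives the three smoothness constants. Exchanging the modules changes the sign of $f$, so it suffices to treat the player $x$.

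\emph{Signs.} Let $\omega=|b'(U+G)|$, so that $H_U=-\omega$. If $\tilde G>0$, then $-\frac12\le U\le\bar u_m(a)<\frac14$ by Lemma \ref{lem:module}(a). Hence
\begin{equation}\label{slope}
\tilde G>0\ \text{ and }\ G\le\tfrac12\quad\Longrightarrow\quad\omega\ge\tfrac14.
\end{equation}
Now $-H_G=\omega-\eta\psi'(G)\tilde G+\eta\psi(\tilde G)$. The quantity $\eta\psi'(G)\tilde G$ is at most $\frac18$, and it vanishes unless \eqref{slope} applies. Therefore
\begin{equation}\label{signs}
\tfrac12\omega+\eta\psi(\tilde G)\le-H_G\le\omega+\eta\psi(\tilde G),\qquad H_{\tilde G}\ge\eta\psi(G),\qquad H_{\tilde U}\ge0,
\end{equation}
where the last two bounds follow by symmetry.

\emph{Best response.} The proof of $H_{\tilde G}\ge0$ remains valid as $\tilde G$ is lowered to $0$ with the other three arguments fixed. So
\[
H\ge b(U+G)-b(\tilde U)\ge-b(u_{\tilde m}(\tilde a)).
\]
Equality holds at any $x\ge0$ with $u_m(a)\ge1$, whatever $y$ is. Thus $\Psi(y)=-b(u_{\tilde m}(\tilde a))-\|y_-\|^2$. Such an $x$ and the analogous $y$ form a saddle point, and the formula for $\Delta$ follows. Since $b$ is $1$-Lipschitz and $\tilde U\le u_{\tilde m}(\tilde a)+\tilde G$,
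\begin{equation}\label{xgap}
f(x,y)-\Psi(y)\le b(U+G)+3\tilde G+\|a_-\|^2+\|\tilde w_-\|^2.
\end{equation}
Let $\Xi=\|\nabla_xf\|^2$. We bound each term of \eqref{xgap} by $C\Lambda^6\Xi$.

\emph{Delay coordinates.} By \eqref{signs} and Lemma \ref{lem:module}(a),
\[
-\nabla_{\tilde w}f\ge\tau H_{\tilde G}(-\nabla_{\tilde w}\tilde S)+2\tilde w_-,
\]
and both terms on the right are nonnegative. So $\|\tilde w_-\|^2\le\Xi$. When $G\ge\frac12$ we have $H_{\tilde G}\ge\eta$, and Lemma \ref{lem:module}(c) gives
\begin{equation}\label{delay}
G\ge\tfrac12\quad\Longrightarrow\quad\tilde G\le C\Lambda^6\Xi.
\end{equation}

\emph{Outer coordinates.} The only contribution to $\nabla_af$ without a definite sign comes from $S$. Thus $-\nabla_af=\xi+e$, where
\begin{equation}\label{outer}
\xi\ge\tfrac12\omega\nabla_a(U+D)+2a_-,\qquad\|e\|\le|H_G|\tau C_1\Lambda=\frac{c_1|H_G|}{16\Lambda}.
\end{equation}

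Suppose first that $G\ge\frac12$ and $\tilde G\ge\frac14$. Then $\Lambda^6\Xi\ge c$ by \eqref{delay}, and $2\|a_-\|\le\sqrt\Xi+1$ by \eqref{outer}. Since $b$ and $\tilde G$ are bounded, \eqref{xgap} is at most $C\Lambda^6\Xi$.

In the remaining case, either $\psi(\tilde G)=0$ or \eqref{slope} applies. Hence $|H_G|\le2\omega$. If $\omega>0$, then $U+D<1$ and Lemma \ref{lem:module}(d) applies. So, whether or not $\omega$ vanishes,
\[
\sqrt\Xi\ge\tfrac14\omega\|\nabla_a(U+D)\|+\|a_-\|-\frac{c_1\omega}{8\Lambda}\ge\frac{c_1\omega}{8\Lambda}+\tfrac12\|a_-\|.
\]
This controls $\|a_-\|^2$, and by \eqref{bPL} it controls $b(U+G)\le4\omega^2$. Finally, suppose $\tilde G>0$. Either \eqref{delay} applies, or $\omega\ge\frac14$ by \eqref{slope} and then $\tilde G\le2C_1\le C\Lambda^2\Xi$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:slow}}
\begin{proof}
Let $k$ and $\tilde k$ be the largest revealed indices of $a$ and $\tilde a$, or $0$ if there are none. Consider a step before which
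\begin{equation}\label{early}
k\le m/100,\qquad\tilde k\le\tilde m/100.
\end{equation}
Lemma \ref{lem:chain} gives $\bar u_m(a),\bar u_{\tilde m}(\tilde a)\le\frac1{16}$, so $\theta_1=1$ in both modules.

The functions $M_l$ and $S$ are $C^1$ and constant in $a_j$ on $a_j\le0$, so their $a_j$-derivatives vanish at $a_j=0$. The same holds for $\bar u_m$ by Lemma \ref{lem:chain}(c). A new coordinate of $a$ can therefore be revealed only through the term
\begin{equation}\label{leak}
(1-\psi(M_K))\nabla u_m(a)
\end{equation}
of $\nabla_aU$. In particular, $k$ grows by at most one in each step.

If $a_j=0$ and $w_{l,j}=0$, then $s_{l,j}=z_{l,j}=0$. Since $p'(0)=0$ and $E(0,\cdot)=0$, we get $\nabla_{w_{l,j}}f=0$. So the blocks $w_{l,j}$ with $j>k$ remain unrevealed. Within any block, the largest revealed index grows by at most one in each step.

Suppose that the index $k\ge1$ was revealed $t$ steps ago, where $t\le n/(6\sqrt{K+1})$. Then $z_{l,k}\le4t/n$ for all $l$, by Lemma \ref{lem:chain}(d). Hence
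\[
\Pb(J_K\ge k)\le(K+1)(4t/n)^2<\tfrac12.
\]
If $\partial_{k+1}u_m(a)\ne0$, then $a_k>2/m\ge2\sigma_K$, so $I_K=k$ with probability one. Then $M_K>\frac12$ and \eqref{leak} vanishes. Thus the index $k+1$ is not revealed at this step.

It follows that $k\le1+6T\sqrt{K+1}/n$ after $T$ steps, as long as \eqref{early} has held, and similarly for $\tilde k$. Since $m,\tilde m\ge200$, induction shows that \eqref{early} persists for $T\le c\min\{mn,\tilde m\tilde n\}/\sqrt\Lambda$. At all these points Lemma \ref{lem:class} gives $\Delta\ge2b(\frac1{16})>\frac12$.
\end{proof}

\section{Concluding Remarks}
Under the two-sided P\L\ condition with $L_{xy}^2\le L_xL_y$, the deterministic gradient complexity is $\Tc$ up to logarithmic factors. For weak coupling, the discretized two-time-scale dynamics already attain it.

Three questions remain open. Our lower bound is for constant relative accuracy and loses a power of $\log(\kappa_x\kappa_y)$, so the exact logarithmic factors are undetermined. It covers deterministic methods and zero-respecting methods, but not arbitrary randomized ones. Finally, it remains valid when $L_{xy}^2>L_xL_y$, but we have no matching upper bound in that range.

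\end{document}
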